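# Horizon-Free Max-Plus Approximations for Deterministic Continuous-State Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier and Bach bound the error of max-plus approximate value iteration by the horizon $H=1/(1-\gamma)$ times a projection error. We keep their dictionaries and compute the coefficients differently. This replaces the factor $H$ by $1+\lambda H$, where $\lambda$ is the Lipschitz constant of the one-step displacement, up to a term measuring the variation of the reward. The new factor is optimal for the data used, and it is bounded for time-discretized control problems. With $n$ basis functions, the method reads one transition per cell and action, and costs as much as value iteration on $n$ states, up to logarithmic factors. For $d$-dimensional control problems with Lipschitz data and sufficient discounting, uniform accuracy $\varepsilon$ then requires $O(\varepsilon^{-d})$ basis functions instead of $O(\varepsilon^{-2d})$, and $\tilde O(\varepsilon^{-d-1})$ operations.

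## 1. Introduction

Approximate dynamic programming for a Markov decision process (MDP) alternates a Bellman step and a projection. The projection errors add up over the horizon. For the max-plus methods of [AGL08, Bac19, BB20], cells of diameter $D$ lead to an error of order $HD$ when the value function is Lipschitz. Compensating for the horizon multiplies the number of cells by $H^d$.

This is most costly for control problems, where a time step $\tau$ gives a horizon of order $1/\tau$. The bound of Berthier and Bach [BB20] is then $O(D/\tau+\tau)$, and at best $O(\sqrt D)$. We show that the same dictionary can reach $O(D+\tau)$, with no smoothness or semiconvexity assumption on the value function.

We obtain the following results:

- an error bound in which the factor $H$ of [BB20, Proposition 1] becomes $1+\lambda H$, and a corresponding guarantee for a policy (Section 4);
- a running time equal to that of value iteration on the cells, up to logarithmic factors (Section 5);
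- first-order convergence for control problems, with no condition linking $D$ and $\tau$ (Section 6);
- lower bounds showing that the factor $1+\lambda H$ and the number of evaluations of the model are optimal (Section 7).

**Setting:** The state space $\mathcal S\subset\mathbb R^d$ is bounded and the action space $\mathcal A$ is finite. Action $a$ in state $s$ earns $r(s,a)\in[-R,R]$ and leads to $\varphi_a(s)\in\mathcal S$. The discount factor is $\gamma\in[0,1)$, and $H:=1/(1-\gamma)$. The optimal value function $V^*$ is the bounded fixed point of
$$TV(s):=\max_{a\in\mathcal A}\ r(s,a)+\gamma V(\varphi_a(s)).$$

We write $|\cdot|$ for the $\ell_\infty$ norm on $\mathbb R^d$. Our only structural assumption is that the displacements $g_a(s):=\varphi_a(s)-s$ satisfy
$$|g_a(s)-g_a(s')|\le\lambda|s-s'|\qquad(s,s'\in\mathcal S,\ a\in\mathcal A)$$
for a known $\lambda\in[0,1]$. We use the moduli of continuity
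$$\omega_V(\rho):=\sup_{|s-s'|\le\rho}|V^*(s)-V^*(s')|,\qquad \omega_r(\rho):=\max_a\sup_{|s-s'|\le\rho}|r(s,a)-r(s',a)|,$$
which the algorithm does not need to know.

We fix non-empty cells $A_1,\dots,A_n$ with union $\mathcal S$ and diameter at most $D$, and points $s_i\in A_i$. The *samples* are the $n|\mathcal A|$ pairs $(r(s_i,a),\varphi_a(s_i))$.

## 2. Max-Plus Linear Approximations

A dictionary $\mathcal W=\{w_1,\dots,w_n\}$ defines the operators
$$W\alpha(s):=\max_i\ \alpha_i+w_i(s),\qquad (W^+V)_i:=\inf_{s\in\mathcal S}\ V(s)-w_i(s).$$
The lower projection of $V$ is $WW^+V$. Its upper projection on a second dictionary $\mathcal Z$ is $Z^{\top+}Z^\top V=-ZZ^+(-V)$.

Unless stated otherwise, $w_i$ is the max-plus indicator of $A_i$, equal to $0$ on $A_i$ and $-\infty$ elsewhere. The soft versions considered in [BB20] are $-c_1\operatorname{dist}(\cdot,A_i)$ and $-c_2\operatorname{dist}(\cdot,A_i)^2$.

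The variational method iterates $WW^+Z^{\top+}Z^\top T$, using approximations $\hat K_{z,w}$ of $K_{z,w}=\sup_s z(s)+Tw(s)$. By [BB20, Proposition 1], its limit $V_{\rm var}$ satisfies
$$\|V_{\rm var}-V^*\|_\infty\le H\Big(\|WW^+V^*-V^*\|_\infty+\|Z^{\top+}Z^\top V^*-V^*\|_\infty+\|\hat K-K\|_\infty\Big).\tag{1}$$

For this method the factor $H$ is really present, even when $\lambda H$ is small. Take $\mathcal S=[0,1]$, one action, $r(s)=s/H$ and $\varphi(s)=s+\lambda(1-s)$, with $0<\lambda<D=1/n$. Then $V^*$ is $1$-Lipschitz and $V^*(0)\le\lambda H$. Let $\mathcal W=\mathcal Z$ be the indicators of the intervals $[(i-1)D,iD)$, the last one being closed. The method is then value iteration on the clustered MDP [BB20, Section 3.3], in which cell $i<n$ leads to cell $i+1$ with reward $iD/H$. Hence
$$V_{\rm var}(0)\ge D\sum_{k<n}\gamma^k\ge\tfrac12\min(1,HD),$$
however small $\lambda$ is. To improve (1), we must therefore change how the coefficients are computed.

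## 3. Primal-Dual Approximation

The clustered MDP forgets the position inside a cell at each step, which is a perturbation of size $D$. We keep the position and round only the point where the displacement is evaluated, which is a perturbation of size $O(\lambda D)$. The resulting problem still has a continuous state, but its transitions are translations, and splines of high order are almost invariant under translations.

### 3.1. Moves and Paths

A *move* is a triple $e=(i,a,\sigma)$ in $\mathcal M:=\{1,\dots,n\}\times\mathcal A\times\{-1,1\}^d$. We set
$$s_e:=s_i,\qquad a_e:=a,\qquad r_e:=r(s_i,a),\qquad v_e:=g_a(s_i)+\lambda D\sigma .$$
A *$\rho$-path* is a finite or infinite sequence $y_0,e_0,y_1,e_1,\dots$ with $y_k\in\mathbb R^d$,
$$y_{k+1}=y_k+v_{e_k}\qquad\text{and}\qquad|y_k-s_{e_k}|\le\rho .$$
A path may leave $\mathcal S$. It depends on the model only through the samples.

### 3.2. Splines

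Let $m\ge2$ be an integer, fixed in Algorithm 1. In Sections 3 to 5 we rescale the states so that $D=m$. This does not change $\lambda$.

Let $B$ be the $m$-fold convolution of the indicator of $[-1/2,1/2]$, and set $B_j(x):=\prod_{l=1}^dB(x_l-j_l)$ for $j\in\mathbb Z^d$. Each $B_j$ is a probability density supported in $\{|x-j|\le D/2\}$, and $\sum_jB_j=1$. Define
$$\kappa(x,y):=\sum_{j\in\mathbb Z^d}B_j(x)B_j(y),\qquad \kappa f(x):=\int\kappa(x,y)f(y)\,dy,\qquad \chi_x:=\frac{\kappa(x,\cdot)^2}{\int\kappa(x,\cdot)^2}.$$
The kernel $\kappa$ is symmetric, with values in $[0,1]$. Both $\kappa(x,\cdot)$ and $\chi_x$ are probability densities supported within distance $D$ of $x$.

For a move $e$, let $\psi_e$ be a column vector of functions forming an $L^2$-orthonormal basis of
$$E_e:=\operatorname{span}\{B_j:\ |j-s_e|\le 5D/2\}.$$
These functions are supported within distance $3D$ of $s_e$. Let
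$$\mathcal J_e:=\{j\in\mathbb Z^d:\ |j-s_e|\le 7D/2\ \text{ or }\ |j-s_e-v_e|\le 7D/2\},\qquad \mathcal J:=\bigcup_e\mathcal J_e .$$

Let $\Omega$ be the set of points within distance $6D$ of some $s_i$. The point $s_e+v_e$ is within $D$ of $\varphi_{a_e}(s_e)\in\mathcal S$. Hence $\Omega$ contains all points within $4D$ of $s_e$ or of $s_e+v_e$, and in particular the support of $B_j$ for each $j\in\mathcal J$.

For each unit cube of the integer grid meeting $\Omega$, we store the index of a point $s_i$ at distance at most $6D$ from the cube. This gives a piecewise constant map $y\mapsto i(y)$ on $\Omega$ with $|y-s_{i(y)}|\le7D$.

### 3.3. Saddle-Point Subproblem

For $\theta\in\mathbb R^{\mathcal J}$, let $u_\theta:=\sum_{j\in\mathcal J}\theta_jB_j$. We test the Bellman residual of $u_\theta$ against squares of splines, through the symmetric matrices
$$M_e(\theta):=\int\big(r_e+\gamma u_\theta(y+v_e)-u_\theta(y)\big)\,\psi_e(y)\psi_e(y)^\top dy .$$
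The matrix $M_e(\theta)$ is an affine function of $(\theta_j)_{j\in\mathcal J_e}$. Let $t(\theta)$ be the largest eigenvalue of any of these matrices, and let
$$U_i(\theta):=\int\chi_{s_i}u_\theta+H\,t(\theta).$$

Suppose we have a current estimate $\alpha\in\mathbb R^n$, a tolerance $\varepsilon>0$ and a non-empty set $I$ of indices. Let
$$\Theta:=\{\theta:\ |\theta_j-\alpha_{i(j)}|\le61\varepsilon\ \ \forall j\in\mathcal J\},\qquad \mathcal Y:=\Big\{(Y_e)_{e\in\mathcal M}:\ Y_e\succeq0,\ \sum_e\operatorname{tr}Y_e=1\Big\}.$$
With $\mu:=|I|^{-1}\sum_{i\in I}\chi_{s_i}$, the subproblem is
$$\min_{\theta\in\Theta}\ \max_{Y\in\mathcal Y}\ \mathcal L(\theta,Y),\qquad \mathcal L(\theta,Y):=\int\mu\,u_\theta+H\sum_e\operatorname{tr}\big(Y_eM_e(\theta)\big).\tag{2}$$
The *gap* of a pair $(\theta,Y)$ is $\max_{\mathcal Y}\mathcal L(\theta,\cdot)-\min_\Theta\mathcal L(\cdot,Y)$. Note that $\max_{\mathcal Y}\mathcal L(\theta,\cdot)=|I|^{-1}\sum_{i\in I}U_i(\theta)$.

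### 3.4. Rollouts

A dual point $Y$ defines functions $f_e:=\psi_e^\top Y_e\psi_e\ge0$ with $\sum_e\int f_e=1$. A *rollout* from $y_0\in\Omega$ draws $e_k$ with probability proportional to $\kappa f_{e_k}(y_k)$ and sets $y_{k+1}=y_k+v_{e_k}$. It ends if all these weights vanish. Since $\kappa f_e$ is supported within $4D$ of $s_e$, a rollout is a $4D$-path and stays in $\Omega$. Its *score* is
$$G:=\max_{k\le N}\ \sum_{l<k}\gamma^lr_{e_l}+\gamma^k\big(\alpha_{i(y_k)}-36\varepsilon\big),\tag{3}$$
where $k$ ranges over the times reached by the rollout, including $0$. We write $G_i$ for the score of a rollout whose starting point has density $\kappa\chi_{s_i}$. That point is within $2D$ of $s_i$.

Up to small errors, $U_i$ and $G_i$ will be upper and lower bounds on $V^*(s_i)$. Solving (2) makes them close on average over $I$. We obtain a uniform bound by removing the indices where they are close and solving again.

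**Algorithm 1** Primal-Dual Max-Plus Approximation

> **Input:** the samples, $D,\lambda,\gamma,R$, a tolerance $\varepsilon_{\min}\in(0,RH]$, a failure probability $\delta\in(0,1)$
>
> *Precomputations:*
>
> 1. $V_{\max}\leftarrow100RH$, $\ N\leftarrow\lceil H\log(3V_{\max}/\varepsilon_{\min})\rceil$, $\ S\leftarrow1+\lfloor\log_2(RH/\varepsilon_{\min})\rfloor$, $\ \alpha\leftarrow0$.
> 2. Take the least $m\ge2$ such that $\zeta:=56d(2m)^{2d}(2/\pi)^m$ satisfies $H\zeta V_{\max}\le\varepsilon_{\min}$. Build the objects of Section 3.2.
>
> *Stages:* **for** $l=0,\dots,S-1$ **do** steps 3 to 5.
>
> 3. $\varepsilon\leftarrow2^{-l}RH$, $\ I\leftarrow\{1,\dots,n\}$, $\ \alpha'\leftarrow\alpha$.
> 4. Perform $\lceil\log_2(nS/\delta)\rceil$ *rounds*, stopping early if $I$ is empty. In each round:
>    - compute a pair $(\theta,Y)$ with gap at most $\varepsilon$ in (2);
>    - for each $i\in I$, compute $U_i=U_i(\theta)$ and draw $G_i$;
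>    - if $U_i-G_i\le9\varepsilon$, *accept* $i$: remove it from $I$, and let $\alpha'_i$ be the projection of $G_i+5\varepsilon$ on $[\alpha_i-18\varepsilon,\alpha_i+18\varepsilon]$.
> 5. $\alpha\leftarrow\alpha'$.
>
> **return** $\hat\alpha=\alpha$ and $\hat V=W\hat\alpha$

The projection in step 4 ensures that $\|\alpha\|_\infty\le36RH$ throughout. Thus all scores, and all $u_\theta$ with $\theta\in\Theta$, are bounded by $V_{\max}$ in absolute value.

**Comparison with existing methods:** Minimizing over approximate supersolutions is the linear programming approach to dynamic programming [dFVR03], whose dual variables are occupation measures [Vin93, LHPT08]. Testing a sign against squares comes from Lasserre [Las11]. The closest formulation is that of Korda, Henrion and Jones [KHJ16], who optimize over polynomial densities of occupation measures and extract a controller from them. Rates for moment-sum-of-squares hierarchies are given in [KHJ17, STL24], for polynomial data and an error averaged over the initial state. Evaluating the coefficients at displaced points and then averaging is Krylov's idea of shaking the coefficients [Kry00].

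What we add is a local discretization that is almost translation invariant, and the use of rollouts to pass from average to uniform accuracy. Together with a first-order solver, they give the optimal error at the cost of value iteration.

## 4. Error Analysis

### 4.1. Main Result

We count operations on real numbers at unit cost, including elementary functions, integer parts and uniform random draws. The exponential of a symmetric $P\times P$ matrix is counted as $P^{O(1)}$ operations. The notation $\tilde O$ hides a factor $C_d\log^{O(d)}\big(3n|\mathcal A|RH^2/(\delta\varepsilon_{\min})\big)$. In particular, $\varepsilon_{\min}$ affects the cost only through logarithms.

**Theorem 1.** *Let*
$$\mathcal E:=3(1+\lambda H)\,\omega_V(35D)+H\,\omega_r(35D).$$
*Algorithm 1 accesses the model only through the samples. It uses $\tilde O(n|\mathcal A|H)$ operations and $\tilde O(n|\mathcal A|)$ memory. With probability at least $1-\delta$,*
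$$\max_i|\hat\alpha_i-V^*(s_i)|\le48\max(\mathcal E,\varepsilon_{\min})\qquad\text{and}\qquad\|\hat V-V^*\|_\infty\le49\max(\mathcal E,\varepsilon_{\min}).$$

The error bounds are proved in Section 4.4 and the cost in Section 5. For control problems, rewards are of order $1/H$, so $H\omega_r$ does not grow with the horizon. The next statement puts the result in the form of (1).

**Corollary 2.** *On the event of Theorem 1, the following hold with an absolute constant $C$.*

*(a) If $\mathcal S$ is a box, the cells form a regular partition into cubes of side $D$, and $r$ is continuous, then*
$$\|\hat V-V^*\|_\infty\le C\Big((1+\lambda H)\,\|WW^+V^*-V^*\|_\infty+H\omega_r(D)+\varepsilon_{\min}\Big).$$

*(b) Let $V^*$ be $L$-Lipschitz and each $r(\cdot,a)$ be $L_r$-Lipschitz. Let $\mathcal W$ consist of indicators, or of their soft versions with $c_1\ge L$ or $c_2\ge L/(4D)$. Then*
$$\|W\hat\alpha-V^*\|_\infty\le C\Big((1+\lambda H)LD+HL_rD+\varepsilon_{\min}\Big).$$

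*Proof.* (a) The function $V^*$ is continuous, so $\|WW^+V^*-V^*\|_\infty$ is its largest oscillation on a closed cube of the grid. Two points at distance at most $D$ lie in closed cubes that intersect. Hence $\omega_V(D)\le2\|WW^+V^*-V^*\|_\infty$. By convexity of $\mathcal S$, both moduli satisfy $\omega(35D)\le35\,\omega(D)$.

(b) For indicators this follows directly from Theorem 1. For the soft versions, let $\epsilon':=\max_i|\hat\alpha_i-V^*(s_i)|$. Choosing a cell that contains $s$ gives $W\hat\alpha(s)\ge V^*(s)-LD-\epsilon'$. For any $i$, with $\rho=\operatorname{dist}(s,A_i)$ in the Euclidean or $\ell_\infty$ norm and $p\in\{1,2\}$,
$$\hat\alpha_i+w_i(s)\le V^*(s)+\epsilon'+L(D+\rho)-c_p\rho^p\le V^*(s)+\epsilon'+2LD.\qquad\square$$

### 4.2. Paths and Trajectories

Let $b:=\min(\lfloor1/\lambda\rfloor,\lceil H/2\rceil)$, with $1/0=+\infty$. Then $b\ge1$ and $\lambda b\le1$. Since $\gamma^b\le(1+b/H)^{-1}$,
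$$\frac1{1-\gamma^b}\le1+\frac Hb\le3(1+\lambda H).\tag{4}$$

**Proposition 3.** *(a) From any $y_0=s\in\mathcal S$ there is an infinite $2D$-path with $\sum_k\gamma^kr_{e_k}\ge V^*(s)-\mathcal E$.*

*(b) Let $y_0,e_0,\dots,y_k$ be a $4D$-path, and let $s,s'\in\mathcal S$ satisfy $|y_0-s|\le7D$ and $|y_k-s'|\le7D$. Then*
$$\sum_{l<k}\gamma^lr_{e_l}+\gamma^kV^*(s')\le V^*(s)+\mathcal E .$$
*If $k\ge b$, then $V^*(s)$ can be replaced by $\sum_{l<b}\gamma^lr(x_l,a_{e_l})+\gamma^bV^*(x_b)$, where $x_0=s$ and $x_{l+1}=\varphi_{a_{e_l}}(x_l)$.*

*Proof.* (a) Let $(x_k,a_k)$ be an optimal trajectory from $s$. We construct the path so that $|y_k-x_k|\le\lambda D$ for all $k$. Given $y_k$, choose $i$ with $x_k\in A_i$, so that $|y_k-s_i|\le2D$. The vector
$$\xi:=y_k-x_k+g_{a_k}(s_i)-g_{a_k}(x_k)$$
has norm at most $2\lambda D$. Choose $\sigma$ with signs opposite to those of $\xi$, and let $e_k=(i,a_k,\sigma)$. Then $|y_{k+1}-x_{k+1}|=|\xi+\lambda D\sigma|\le\lambda D$. The rewards of the path and of the trajectory differ by at most $\omega_r(D)$ at each step.

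(b) First let $k\le b$, and put $\rho_l:=|y_l-x_l|$. We have $\rho_0\le7D$ and $\rho_{l+1}\le\rho_l+\lambda(\rho_l+4D)+\lambda D$. Therefore
$$\rho_l+5D\le12D(1+\lambda)^l\le33D\qquad(l\le k).$$
It follows that $|x_l-s_{e_l}|\le32D$ for $l<k$, and $|x_k-s'|\le35D$. Thus
$$\sum_{l<k}\gamma^lr_{e_l}+\gamma^kV^*(s')\le\Big[\sum_{l<k}\gamma^lr(x_l,a_{e_l})+\gamma^kV^*(x_k)\Big]+\omega_V(35D)+\omega_r(35D)\sum_{l<k}\gamma^l .$$
The bracket is at most $V^*(s)$.

For general $k$, cut the path at the times $b,2b,\dots$ smaller than $k$, and use $s_{e_b},s_{e_{2b}},\dots$ as intermediate states. Multiply the inequality for the piece starting at time $qb$ by $\gamma^{qb}$, and add. The intermediate values of $V^*$ cancel. The errors sum to at most $\omega_V(35D)/(1-\gamma^b)+H\omega_r(35D)$, which is at most $\mathcal E$ by (4). Keeping the bracket for the first piece gives the last claim. $\square$

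### 4.3. Translation Error

**Proposition 4.** *For all $x,v\in\mathbb R^d$,*
$$\|\kappa(x+v,\cdot+v)-\kappa(x,\cdot)\|_{L^1}\le\zeta\qquad\text{and}\qquad\|\chi_{x+v}(\cdot+v)-\chi_x\|_{L^1}\le\zeta .$$

*Proof.* First let $d=1$, and put $F(t):=B(x-t)B(y-t)$. The Fourier transform of $B$ is $\hat B(\xi)=(\sin(\xi/2)/(\xi/2))^m$, so $|\hat B(\xi)|\le(2/|\xi|)^m$ and $\|\hat B\|_{L^1}\le2\pi$. For any $\xi'$, one of $|\xi'|$ and $|\xi-\xi'|$ is at least $|\xi|/2$. Hence
$$|\hat F(\xi)|\le\frac1{2\pi}\int|\hat B(\xi')|\,|\hat B(\xi-\xi')|\,d\xi'\le2\,(4/|\xi|)^m .$$
Poisson summation gives $\kappa(x,y)=\sum_{l\in\mathbb Z}\hat F(2\pi l)$. The term $l=0$ depends only on $x-y$. The absolute values of the other terms sum to at most $4(2/\pi)^m\sum_{l\ge1}l^{-2}\le7(2/\pi)^m$.

In dimension $d$, the kernel is a product of $d$ such factors, each in $[0,1]$. So
$$|\kappa(x+v,y+v)-\kappa(x,y)|\le14d\,(2/\pi)^m .$$
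As functions of $y$, both terms are supported in the same cube of volume $(2m)^d$. Their $L^1$ distance is thus at most $\zeta_0:=14d(2m)^d(2/\pi)^m\le\zeta$.

Their squares are at $L^1$ distance at most $2\zeta_0$. By the Cauchy–Schwarz inequality, each square has integral at least $(2m)^{-d}$. After normalization, the distance is at most $2\cdot2\zeta_0\cdot(2m)^d=\zeta$. $\square$

### 4.4. Upper and Lower Certificates

Call a stage *valid* if its tolerance and its initial estimate satisfy
$$\varepsilon\ge\mathcal E\qquad\text{and}\qquad\max_i|\alpha_i-V^*(s_i)|\le12\varepsilon .$$

**Proposition 5.** *In any round of a valid stage, with expectations conditional on the preceding rounds:*

1. *$U_i\ge V^*(s_i)-2\varepsilon$ for all $i\in I$;*
2. *$G_i\le V^*(s_i)+\varepsilon-24\varepsilon\gamma^k$ for all $i\in I$, where $k$ attains the maximum in (3);*
3. *$|I|^{-1}\sum_{i\in I}(U_i-\mathbb E\,G_i)\le3\varepsilon$.*

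*Proof.* *Claim 1.* Let $\bar u(x):=\int\chi_xu_\theta$. If $|x-s_e|\le2D$, then $\kappa(x,\cdot)\in E_e$. The corresponding Rayleigh quotient of $M_e(\theta)$ and Proposition 4 give
$$t(\theta)\ge\int\chi_x(y)\big(r_e+\gamma u_\theta(y+v_e)-u_\theta(y)\big)dy\ge r_e+\gamma\bar u(x+v_e)-\bar u(x)-\zeta V_{\max}.$$
Sum this inequality with weights $\gamma^k$ along the path from $s_i$ given by Proposition 3(a). Since $\bar u$ is bounded, the sum telescopes to
$$U_i=\bar u(s_i)+Ht(\theta)\ge V^*(s_i)-\mathcal E-H\zeta V_{\max}\ge V^*(s_i)-2\varepsilon .$$

*Claim 2.* Validity gives $\alpha_{i(y)}-36\varepsilon\le V^*(s_{i(y)})-24\varepsilon$ for $y\in\Omega$. Apply Proposition 3(b) with $s=s_i$ and $s'=s_{i(y_k)}$.

*Claim 3.* Let $G^\infty$ be the score (3) with a supremum over all times reached, without the restriction $k\le N$. Then
$$0\le G^\infty-G\le3V_{\max}\gamma^N\le\varepsilon.$$
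For $y\in\Omega$, let $\Phi(y)$ be the expectation of $G^\infty$ for a rollout from $y$, and set $\Phi=0$ outside $\Omega$. This function is measurable and bounded by $V_{\max}$. We use a smoothed version of $\Phi$ as a primal point in (2).

Taking $k=0$ in the score gives $\Phi(y)\ge V^*(s_{i(y)})-48\varepsilon$ on $\Omega$. The argument of Claim 2, with $s=s_{i(y)}$, gives $\Phi(y)\le V^*(s_{i(y)})+\varepsilon$. If $j\in\mathcal J$ and $B_j(y)>0$, then $y\in\Omega$ and $|s_{i(y)}-s_{i(j)}|\le15D$. So $|V^*(s_{i(y)})-\alpha_{i(j)}|\le13\varepsilon$, and $|\Phi(y)-\alpha_{i(j)}|\le61\varepsilon$. Therefore the vector
$$\theta'_j:=\int B_j\Phi\qquad(j\in\mathcal J)$$
belongs to $\Theta$.

If a rollout makes a first move $e$, then $G^\infty$ is at least $r_e$ plus $\gamma$ times the score $G^\infty$ of the remaining rollout. By the Markov property,
$$\sum_e\kappa f_e(y)\,\big(r_e+\gamma\Phi(y+v_e)-\Phi(y)\big)\le0\qquad\text{for all }y\in\mathbb R^d.\tag{5}$$
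This also holds where the rollout ends and outside $\Omega$, since all the weights vanish there.

By the choice of $\mathcal J$, we have $u_{\theta'}=\kappa\Phi$ on the supports of $\mu$, $f_e$ and $f_e(\cdot-v_e)$. Proposition 4 gives
$$\kappa\Phi(x+v_e)\le\int\kappa(x,y)\Phi(y+v_e)\,dy+\zeta V_{\max}.$$
Using the symmetry of $\kappa$, then (5), we obtain
$$\begin{aligned}\mathcal L(\theta',Y)&=\int\mu\,\kappa\Phi+H\sum_e\int f_e(x)\big(r_e+\gamma\,\kappa\Phi(x+v_e)-\kappa\Phi(x)\big)dx\\&\le\int(\kappa\mu)\,\Phi+H\int\sum_e\kappa f_e(y)\big(r_e+\gamma\Phi(y+v_e)-\Phi(y)\big)dy+H\zeta V_{\max}\\&\le\int(\kappa\mu)\,\Phi+\varepsilon\ \le\ \frac1{|I|}\sum_{i\in I}\mathbb E\,G_i+2\varepsilon .\end{aligned}$$
Since the gap is at most $\varepsilon$, we have $|I|^{-1}\sum_{i\in I}U_i\le\mathcal L(\theta',Y)+\varepsilon$. The claim follows. $\square$

*Proof of the error bounds in Theorem 1.* Consider a round of a valid stage. By Proposition 5, the variables $U_i-G_i+3\varepsilon$ are non-negative, and the average of their expectations is at most $6\varepsilon$. An index is rejected only if its variable exceeds $12\varepsilon$. By Markov's inequality, the expected number of rejected indices is at most $|I|/2$. Hence $I$ is empty at the end of the stage, except with probability at most $\delta/S$.

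An accepted index satisfies
$$G_i-\varepsilon\le V^*(s_i)\le U_i+2\varepsilon\le G_i+11\varepsilon.\tag{6}$$
So $G_i+5\varepsilon$ is within $6\varepsilon$ of $V^*(s_i)$ and within $18\varepsilon$ of $\alpha_i$. The projection in step 4 leaves it unchanged. If all indices are accepted, the stage ends with error at most $12\cdot(\varepsilon/2)$.

Write $\varepsilon_l=2^{-l}RH$, and let $l^*\ge0$ be the first integer with $\varepsilon_{l^*}<\max(\mathcal E,\varepsilon_{\min})$. Initially the error is at most $RH\le12\varepsilon_0$. By induction and a union bound, with probability at least $1-\delta$, all stages $l<l^*$ are valid and accept every index. After them the error is at most $12\varepsilon_{l^*}$.

The remaining stages, valid or not, change each coefficient by at most $18\sum_{l\ge l^*}\varepsilon_l=36\varepsilon_{l^*}$. This proves the first bound. The second follows because $\omega_V(D)\le\mathcal E$. $\square$

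### 4.5. Policy Error

If an upper bound on $\mathcal E$ is known, the accepted rollouts also provide a policy.

**Proposition 6.** *Consider a valid stage with tolerance $\varepsilon$ that accepts every index. Each accepted rollout has at least $b$ moves. Define a policy as follows: every $b$ steps, find a cell $A_i$ containing the current state, and play the first $b$ actions of the rollout accepted for $i$. From every $s\in\mathcal S$, this policy earns at least $V^*(s)-39(1+\lambda H)\varepsilon$.*

*Proof.* Let $k$ attain the maximum in the score $G_i$. By (6) and Claim 2 of Proposition 5, $\gamma^k\le1/2$. Since $\gamma^k\ge1-k/H$, we get $k\ge\lceil H/2\rceil\ge b$.

Any $s\in A_i$ is within $3D$ of the start of the rollout. The last claim of Proposition 3(b), together with (6), gives
$$\sum_{l<b}\gamma^lr(x_l,a_{e_l})+\gamma^bV^*(x_b)\ge G_i-\varepsilon\ge V^*(s)-13\varepsilon .$$
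Summing over successive blocks bounds the loss by $13\varepsilon/(1-\gamma^b)$, and we conclude with (4). $\square$

## 5. Computational Cost

We solve (2) with Sherman's area-convexity technique [She17], a variant of dual extrapolation [Nes07], using a regularizer of the type introduced in [JST19]. Jambulapati and Tian [JT23] extended the technique to semidefinite games. We need a cost linear in the number of blocks, so we give a proof for that case. Here $\|\cdot\|_1$ denotes the trace norm when applied to a matrix.

**Proposition 7.** *Suppose that the sets $\mathcal J_e$ have at most $P$ elements and the blocks $Y_e$ have order at most $P$. Let $C_e$ be symmetric matrices and let $\|c\|_1\le1$. Let $\Lambda_e$ be linear maps into symmetric matrices with $\|\Lambda_ex\|_{\rm op}\le\max_{j\in\mathcal J_e}|x_j|$. For $\xi\in(0,1)$, a pair with gap at most $\xi$ for*
$$\mathcal L_0(x,Y):=c^\top x+\sum_e\operatorname{tr}\big(Y_e(C_e+\Lambda_ex)\big)\quad\text{on }[-1,1]^{\mathcal J}\times\mathcal Y$$
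*can be computed with $O\big(|\mathcal M|P^{O(1)}\xi^{-1}\log^2(2|\mathcal M|/\xi)\big)$ operations and $O(|\mathcal M|P^{O(1)})$ memory.*

*Proof.* For $z=(x,Y)$, let $y_e:=\operatorname{tr}Y_e$, and let $\|x\|_e$ be the Euclidean norm of $(x_j)_{j\in\mathcal J_e}$. With $0/0=0$, define
$$\begin{aligned}h(z)&:=\sum_e\Big(\tfrac12y_e\|x\|_e^2+5P\operatorname{tr}(Y_e\log Y_e)\Big),\\ \Delta(z,z')&:=\sum_e\Big((y_e+y'_e)\|x-x'\|_e^2+4P\,\frac{\|Y_e-Y'_e\|_1^2}{y_e+y'_e}\Big).\end{aligned}$$
The oscillation of $h$ is at most $h_0:=P/2+5P\log(P|\mathcal M|)$. Let $\Gamma:=(\nabla_x\mathcal L_0,-\nabla_Y\mathcal L_0)$.

*Step 1: convexity.* We show that
$$h(z)+h(z')-2h\big(\tfrac{z+z'}2\big)\ge\tfrac1{16}\Delta(z,z').\tag{7}$$
By continuity we may assume that all blocks are positive definite. Fix $e$, and put $p=\|Y_e-Y'_e\|_1$, $q=\|x-x'\|_e$ and $\sigma=y_e+y'_e$. The first term of $h$ contributes
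$$\frac{\sigma q^2}8+\frac{y'_e-y_e}2\sum_{j\in\mathcal J_e}\frac{x_j+x'_j}2(x'_j-x_j)\ \ge\ \frac{\sigma q^2}8-\frac{\sqrt P\,pq}2\ \ge\ \frac{\sigma q^2}{16}-\frac{Pp^2}\sigma .$$

At a positive diagonal matrix $Y=\operatorname{diag}(\nu_k)$, the second derivative of $\operatorname{tr}(Y\log Y)$ in a symmetric direction $X$ is
$$\sum_{k,l}X_{kl}^2\,\frac{\log\nu_k-\log\nu_l}{\nu_k-\nu_l}\ \ge\ \sum_{k,l}\frac{2X_{kl}^2}{\nu_k+\nu_l}\ \ge\ \frac{\|X\|_1^2}{\operatorname{tr}Y},$$
where the first quotient is $1/\nu_k$ if $\nu_k=\nu_l$. The first inequality compares the logarithmic and arithmetic means. For the second, write $\|X\|_1=\sum_{k,l}X_{kl}O_{kl}$ with $O$ orthogonal, and apply the Cauchy–Schwarz inequality with $\sum_{k,l}\frac{\nu_k+\nu_l}2O_{kl}^2=\operatorname{tr}Y$.

The trace is at most $\sigma$ on the segment $[Y_e,Y'_e]$. So the second term of $h$ contributes at least $5Pp^2/(4\sigma)$. Adding the two contributions gives (7).

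*Step 2: coupling.* For any $z$, $z'$ and $w=(x^w,Y^w)$, we show that
$$\langle\Gamma(w)-\Gamma(z),w-z'\rangle\le\Delta(z,w)+\Delta(w,z'),\tag{8}$$
where the bracket is the usual inner product. The left side is at most
$$\sum_e\Big(\|Y^w_e-Y_e\|_1\|x^w-x'\|_e+\|Y_e^w-Y'_e\|_1\|x^w-x\|_e\Big).$$
Write the first product as $pq$, with $q=\|x^w-x'\|_e\le2\sqrt P$. Let $\sigma=y_e^w+y_e$, so that $\sigma\le2y^w_e+p$.

If $p\le2y_e^w$, then $pq\le p^2/\sigma+\sigma q^2/4\le p^2/\sigma+y_e^wq^2$. Otherwise $\sigma\le2p$, and $pq\le4\sqrt P\,p^2/\sigma$. In both cases $pq\le4Pp^2/\sigma+y^w_eq^2$. Exchanging $z$ and $z'$ bounds the second product, and (8) follows.

*Step 3: outer iteration.* Let $\xi':=\xi/128$ and $\Psi_0:=h$. At iteration $t$, compute a minimizer $z_t$ of $\Psi_t$ and a minimizer $w_t$ of $\Psi_t+\frac1{16}\langle\Gamma(z_t),\cdot\rangle$, each up to an error $\xi'$ in value. Then set
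$$\Psi_{t+1}:=\Psi_t+\tfrac1{16}\langle\Gamma(w_t),\cdot-w_t\rangle .$$

Suppose that $\Psi-h$ is affine and that $z$ minimizes $\Psi$ up to $\xi'$. Then (7) gives $\Psi(z')\ge\Psi(z)+\Delta(z,z')/16-2\xi'$ for all $z'$. We apply this to $w_t$, use (8), and then apply it to $z_t$:
$$\begin{aligned}\Psi_{t+1}(z')&=\Psi_t(z')+\tfrac1{16}\langle\Gamma(z_t),z'-w_t\rangle-\tfrac1{16}\langle\Gamma(w_t)-\Gamma(z_t),w_t-z'\rangle\\&\ge\Psi_t(w_t)-\tfrac1{16}\Delta(z_t,w_t)-2\xi'\ \ge\ \Psi_t(z_t)-4\xi'.\end{aligned}$$
After $Q$ iterations, $\min\Psi_Q\ge\min h-4Q\xi'$. Thus, for all $z'=(x',Y')$,
$$\frac1Q\sum_{t<Q}\langle\Gamma(w_t),w_t-z'\rangle\le\frac{16h_0}Q+\frac\xi2 .$$
The left side equals $\mathcal L_0(\bar x,Y')-\mathcal L_0(x',\bar Y)$, where $(\bar x,\bar Y)$ is the average of the $w_t$. So $Q=\lceil32h_0/\xi\rceil$ iterations suffice.

*Step 4: inner iteration.* Up to a constant, each function to be minimized has the form $h+\ell^\top x+\sum_e\operatorname{tr}(N_eY_e)$. We have $\|\ell\|_1\le Q$, because $\|\nabla_x\mathcal L_0\|_1\le2$. The two partial minimizers are explicit:
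$$Y_e(x)\propto\exp\Big(-\frac{\|x\|_e^2}{10P}\Big)\exp\Big(-\frac{N_e}{5P}\Big),\qquad x_j(Y)=\operatorname{clip}_{[-1,1]}\Big(\frac{-\ell_j}{\sum_{e:\,j\in\mathcal J_e}y_e}\Big).$$

Changing $x$ by $\rho$ in the $\ell_\infty$ norm changes each $\|x\|_e^2$ by at most $2P\rho$, hence each $\log y_e(x)$ by at most $2\rho/5$. The map $t\mapsto\operatorname{clip}_{[-1,1]}(-\ell_j\exp(-t))$ is $1$-Lipschitz. Therefore $x\mapsto x(Y(x))$ is a $2/5$-contraction.

If $(x^*,Y^*)$ is a joint minimizer, then $x^*$ is its fixed point. The value at $(x,Y(x))$ is at most the value at $(x,Y^*)$, which exceeds the minimum by at most $(P+Q)\|x-x^*\|_\infty$. Hence $O(\log((P+Q)/\xi))$ alternations suffice, each with $O(|\mathcal M|P^{O(1)})$ operations. Besides the data, only the current iterates, the linear terms and the running average are stored. $\square$

*Proof of the cost in Theorem 1.* We have $|\mathcal M|=2^dn|\mathcal A|$ and $m=O_d(\log(3RH^2/\varepsilon_{\min}))$, and we may take $P=2(7m+1)^d$. The coefficients of (2) are integrals of tensor products of piecewise polynomials. They are computed in $P^{O(1)}$ operations per move.

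Substitute $\theta_j=\alpha_{i(j)}+61\varepsilon x_j$ in (2) and divide by $122H\varepsilon$. The linear part of $M_e(\theta)$ has operator norm at most $2\max_{j\in\mathcal J_e}|\theta_j|$, and $\sum_j\int\mu B_j=1$. Up to an additive constant, we obtain a game as in Proposition 7, with $\xi=1/(122H)$. It is solved in $\tilde O(n|\mathcal A|H)$ operations.

For the rollouts, write $\kappa f_e=\sum_{j\in\mathcal J_e}F_{ej}B_j$ with $F_{ej}:=\int B_jf_e\ge0$. To choose a move at $y$, first draw $j$ with probability proportional to $B_j(y)\sum_eF_{ej}$, among at most $(m+1)^d$ candidates. Then draw $e$ with probability proportional to $F_{ej}$, by binary search in a precomputed table. The initial density $\kappa\chi_{s_i}$ is also a mixture of the $B_j$, each of which is the law of $j$ plus $m$ independent uniform vectors.

A step thus costs $\tilde O(1)$, and scores are updated online. All rollouts of a round cost $\tilde O(nH)$. There are $\tilde O(1)$ rounds in total. $\square$

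## 6. Comparison with Earlier Methods for Control Problems

### 6.1. Time-Discretization of a Control Problem

Let $f(\cdot,a):\mathbb R^d\to\mathbb R^d$ and $\bar r(\cdot,a):\mathbb R^d\to\mathbb R$ be bounded and Lipschitz, and let $L_f>0$ be a Lipschitz constant of $f$. For a discount rate $\beta>0$, define
$$\bar V(s):=\sup_{a(\cdot)}\int_0^\infty\exp(-\beta t)\,\bar r(x(t),a(t))\,dt,\qquad \dot x=f(x,a),\quad x(0)=s,$$
where the controls are measurable with values in $\mathcal A$. As in [BB20, Section 5], the Euler scheme gives the MDP
$$r=\tau\bar r,\qquad\varphi_a(s)=s+\tau f(s,a),\qquad\gamma=\exp(-\beta\tau).$$
We assume that the $\varphi_a$ map $\mathcal S$ into itself. If $\mathcal S$ is convex and this holds for one step size, it holds for all smaller ones.

**Corollary 8.** *Let $\nu\in(0,1]$ satisfy $\nu L_f<\beta$. Let $D\le1$ and $\tau\le\min(1,1/L_f)$. Run Algorithm 1 with $\lambda=\tau L_f$, $R=\tau(1+\|\bar r\|_\infty)$ and $\varepsilon_{\min}=RHD$. It uses $\tilde O(n|\mathcal A|/\tau)$ operations and, with probability at least $1-\delta$,*
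$$\sup_{\mathcal S}|\hat V-V^*|\le CD^\nu,\qquad\sup_{\mathcal S}|\hat V-\bar V|\le C(D^\nu+\tau^\nu).$$
*The constants depend on the control problem and on $\nu$, but not on $D$ or $\tau$.*

*Proof.* Since $H\le1+1/(\beta\tau)$, we have $\lambda H\le1+L_f/\beta$, $H\omega_r(\rho)\le C\rho$ and $\varepsilon_{\min}\le CD$. The bounded Lipschitz function $\bar r$ is $\nu$-Hölder. Comparing two trajectories with the same actions gives
$$\omega_V(\rho)\le C\sum_{k\ge0}\tau\gamma^k\big((1+\tau L_f)^k\rho\big)^\nu\le C'\rho^\nu .$$
Theorem 1 gives the first bound. It remains to show that $|V^*-\bar V|\le C\tau^\nu$ on $\mathcal S$. This is the known sum-up rounding argument [SBD12], which we recall.

Given a control $a(\cdot)$, we construct a control $a'(\cdot)$ that is constant on each time step. For $c\in\mathcal A$, let
$$\rho_c(t):=\int_0^t\big(\mathbf 1_{a(t')=c}-\mathbf 1_{a'(t')=c}\big)dt'.$$
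On $[k\tau,(k+1)\tau)$, let $a'$ be an action $c$ maximizing $\rho_c(k\tau)+\int_{k\tau}^{(k+1)\tau}\mathbf 1_{a=c}$. These quantities sum to $\tau$, so the largest is non-negative. By induction, $\rho_c(k\tau)\ge-\tau$ for all $c$ and $k$. Since $\sum_c\rho_c=0$, we get $|\rho_c(t)|\le2|\mathcal A|\tau$ for all $t$.

Let $x$ be the trajectory of $a$. The functions $t\mapsto f(x(t),c)$ and $t\mapsto\bar r(x(t),c)$ are bounded and Lipschitz. Integration by parts against $d\rho_c$ gives
$$\Big|\int_0^t\big(f(x,a)-f(x,a')\big)\Big|\le C\tau(1+t),\qquad\Big|\int_0^\infty\exp(-\beta t)\big(\bar r(x,a)-\bar r(x,a')\big)dt\Big|\le C\tau .$$
The Euler polygon $y$ of $a'$ therefore satisfies $|x(t)-y(t)|\le C\tau(1+t)+L_f\int_0^t|x-y|$. By Grönwall's lemma, $|x(t)-y(t)|\le C'\tau\exp(L_ft)$.

So the return of $a$ and the MDP return of $a'$ differ by at most
$$C\tau+C\tau^\nu\int_0^\infty\exp\big((\nu L_f-\beta)t\big)dt=O(\tau^\nu).$$
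This gives $\bar V\le V^*+C\tau^\nu$. The same estimate with $a=a'$ an arbitrary sequence of actions gives the reverse inequality. $\square$

### 6.2. Comparison of the Bounds

Let $\beta>L_f$, which is the usual condition for a Lipschitz value function. Then we may take $\nu=1$. Choosing $D$ and $\tau$ of order $\varepsilon$ gives accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-d-1})$ operations and $\tilde O(\varepsilon^{-d})$ memory.

| Method | Error bound | Cells for accuracy $\varepsilon$ |
|---|---|---|
| Max-plus variational method [AGL08, BB20] | $O(D/\tau+\tau)$ | $O(\varepsilon^{-2d})$ |
| Monotone finite differences [CL84] | $O(\sqrt D)$ | $O(\varepsilon^{-2d})$ |
| Algorithm 1 | $O(D+\tau)$ | $O(\varepsilon^{-d})$ |

Better rates are known under stronger assumptions. For value functions that are both semiconvex and semiconcave, quadratic bases give a space error $O(D^2/\tau)$; see [Lak07], as quoted in [AGL23]. With strong concavity in addition, Akian, Gaubert and Liu [AGL23] reduce the cost much further by computing the value only near optimal trajectories. Corollary 8 allows arbitrary kinks and bounds the error on all of $\mathcal S$.

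First-order estimates for semi-Lagrangian schemes are stated in [dFN21, AM26]. Under the assumptions of Corollary 8 alone, such schemes are not first order, as the following example shows. Take $\mathcal S=[0,1]^2$, one action, $\beta=2$, $\tau=D$ with $1/(2D)$ an integer, and
$$f(x)=\big(\min(\tfrac12,1-x_1),\ \min(\tfrac12,1-x_2)\big),\qquad\bar r(x)=|x_1-x_2| .$$
Then $\bar V(0)=0$. Use bilinear interpolation, or linear interpolation on grid squares cut along their antidiagonals. The scheme computes the value of a Markov chain on the grid. During the first $1/(2D)$ steps from the origin, $x_1-x_2$ is a centered non-degenerate random walk with steps in $\{-D,0,D\}$. Its expected absolute value after $k$ steps is of order $D\sqrt k$, so the computed value at $0$ is at least a constant times $\sqrt D$. See [CK26] for a similar obstruction for a monotone finite-difference scheme.

## 7. Lower Bounds

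No method based on the samples can improve the factor $1+\lambda H$.

**Proposition 9.** *Let $\gamma\in[1/2,1)$, $\lambda\in[0,1]$ and $D>0$. There are two one-action MDPs on an interval $\mathcal S=[0,\ell]$, with $\ell\in D\mathbb N$, such that:*

- *their rewards and transitions coincide on $\mathcal S\cap D\mathbb Z$;*
- *both have $\lambda$-Lipschitz displacements, $\omega_V(D)\le D$ and $H\omega_r(D)\le D$;*
- *their value functions satisfy $\|V^1-V^0\|_\infty\ge(1+\lambda H)D/50$.*

For both MDPs, $\mathcal E\le140(1+\lambda H)D$. A method that reads the model only on $\mathcal S\cap D\mathbb Z$ cannot distinguish them. On one of them, its error is at least $(1+\lambda H)D/100$ with probability at least $1/2$.

*Proof.* Let $\rho(s):=\operatorname{dist}(s,D\mathbb Z)$. If $\lambda H\le1$, take $\varphi(s)=s$, with rewards $0$ and $\rho/H$. The value functions are $0$ and $\rho$, which are at distance $D/2$.

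If $\lambda H>1$, take $r(s)=s/H$ and, for $\iota\in\{0,1\}$,
$$g^\iota(s):=\min\big(D/2+\iota\lambda\rho(s),\ \lambda(\ell-s)\big).$$
These displacements are $\lambda$-Lipschitz and agree on $D\mathbb Z$. The maps $\varphi^\iota(s)=s+g^\iota(s)$ preserve $\mathcal S$, are non-decreasing on $\mathbb R$, and satisfy $\varphi^\iota(s+D)\le\varphi^\iota(s)+D$. Two trajectories that start at distance at most $D$ therefore stay at distance at most $D$. This gives $\omega_V(D)\le D$.

Let $x^\iota_k$ be the trajectories from $0$. By monotonicity, $x^1_k\ge x_k^0$ for all $k$. As $\ell\to\infty$, the first term of the minimum is active for an arbitrarily long time. During that time,
$$\rho(x^1_{k+1})\ge D/2-(1+\lambda)\rho(x_k^1),$$
so $\rho(x^1_k)+\rho(x^1_{k+1})\ge D/4$ and $x^1_k-x^0_k\ge\lfloor k/2\rfloor\lambda D/4$. Hence
$$\liminf_{\ell\to\infty}\big(V^1(0)-V^0(0)\big)\ge\frac{\lambda D}{4H}\sum_{k\ge0}\gamma^k\lfloor k/2\rfloor=\frac{\lambda D}4\,\frac{\gamma^2}{1-\gamma^2}\ge\frac{\lambda HD}{24}.$$
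For large $\ell$, the difference is at least $\lambda HD/25\ge(1+\lambda H)D/50$. $\square$

The number $O(\varepsilon^{-d})$ of evaluations in Section 6.2 is also optimal, even among adaptive randomized methods. This is a classical argument. Take $f=0$ on $[0,1]^d$. Let $\bar r$ be either zero or a $1$-Lipschitz bump of height $3\beta\varepsilon$, placed in one of $\Omega(\varepsilon^{-d})$ disjoint cubes. Accuracy $\varepsilon$ requires detecting the bump, which takes $\Omega(\varepsilon^{-d})$ evaluations.

## 8. Conclusion

The horizon factor in max-plus approximations can be reduced to the optimal $1+\lambda H$, with the same dictionaries and at the cost of value iteration up to logarithms. For control problems with Lipschitz data and sufficient discounting, this gives first-order convergence and halves the exponent in the number of basis functions.

The result is theoretical. The constants are not optimized, the logarithmic factors have exponent $O(d)$, and we have run no experiments. Two questions remain open: whether $\tilde O(\varepsilon^{-d})$ operations suffice, and whether the bound can be localized to exploit the adaptive partitions of [BB20].
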